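# Sharp Capacity Bounds for Rounding Distributionally Robust Chance-Constrained Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Mehrotra (2021) give a binary bilinear formulation of the chance-constrained assignment problem (CAP) and of its distributionally robust version (DR-CAP). We ask how much bin capacity is needed to turn a solution of its continuous relaxation into an assignment of no greater cost. Item weights are finitely supported, arbitrarily correlated and scaled to $[0,1]$, and capacities are at least one. For CAP we give a polynomial-time rounding that keeps the assignment and cardinality constraints and raises the risk of each bin by at most $\delta$. The added capacity does not depend on the number of items, bins or scenarios. For a common integer capacity and risk levels at most $1/2$, it is optimal up to a factor $1+o(1)$ as $\delta\to0$. For DR-CAP with an arbitrary ambiguity set, a packing number $\pi$ of the set replaces $1/\delta$. At unit capacity, the capacity needed is $(1+o(1))\ln\pi/\ln\ln\pi$, where the upper bound allows a further factor $1+o(1)$ in the risk. At unit capacity we also determine the order of the loss for the sample-supported Wasserstein ball when the risk may double, and show that a joint chance constraint makes the loss grow with the number of bins.

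*Key words:* chance-constrained assignment problem, distributionally robust optimization, bilinear relaxation, integrality gap, iterated rounding

## 1. Introduction

A chance-constrained assignment places items of random weight in bins at minimum cost, so that each bin overflows with probability at most $\varepsilon<1$. Let $\mathcal I$ be a set of $n$ items, $\mathcal J$ a set of $m$ bins, and $\Omega$ a set of $N$ scenarios. Item $i$ weighs $\xi_i^\omega$ in scenario $\omega$ and costs $c_{ij}$ in bin $j$. Bin $j$ has capacity $t_j$ and takes at most $\rho_j\in\mathbb N$ items. The fractional assignments form the polytope

$$\mathcal X:=\Big\{x\in[0,1]^{\mathcal I\times\mathcal J}\ \Big|\ \sum_j x_{ij}=1\ \ \forall i,\quad \sum_i x_{ij}\le\rho_j\ \ \forall j\Big\}.$$

An *assignment* is a binary point of $\mathcal X$, and $x_j$ denotes column $j$ of $x$. For a nonempty set $\mathscr P$ of distributions on $\Omega$, let

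$$v(A):=\sup_{p\in\mathscr P}p(A),\qquad V(x_j,t):=\{\omega\mid \xi^\omega\cdot x_j>t\}.$$

Wang et al. (2021) study the problem

$$\text{(DR-CAP)}\qquad \text{minimize } c\cdot y\quad\text{subject to } y\in\mathcal X\text{ binary},\quad v\big(V(y_j,t_j)\big)\le\varepsilon\ \ \forall j\in\mathcal J. \tag{1}$$

The case $\mathscr P=\{p\}$ is (CAP). They assume that no single weight exceeds a capacity. After scaling, we may therefore take $0\le\xi_i^\omega\le1\le t_j$ throughout.

Their valid inequalities come from a bilinear formulation of (1), and their Proposition 2 gives conditions under which its continuous relaxation is stronger than the big-M relaxation. How close is this relaxation to the integer problem? With one scenario, Shmoys and Tardos (1993) round any fractional solution at no extra cost by adding room for one item to each bin. With $N$ scenarios, one might expect the required room to grow with $N$, or with $m$ through a union bound. We show that for (CAP) a small allowance in risk removes both dependencies, and we identify what replaces them under distributional robustness.

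### 1.1. Chance-Constrained Programs

Luedtke et al. (2010), Song et al. (2014) and Ahmed et al. (2017) developed formulations and relaxations for finitely supported chance constraints. Xie and Ahmed (2020) gave a bicriteria approximation for covering problems. For independent weights, Kleinberg et al. (2000) and Gupta et al. (2021) obtained assignment algorithms by replacing each random weight with an effective size. That reduction is unavailable for correlated scenarios. We know of no earlier rounding guarantee for the bilinear relaxation of (1).

### 1.2. Rounding of Fractional Assignments

The deterministic theory starts with Lenstra et al. (1990) and Shmoys and Tardos (1993). For many packing rows, Harris and Srinivasan (2019) obtained a Chernoff-type excess, up to a constant factor, in which the largest column sum replaces the number of rows. Their theorem enforces every row, so its parameter can be as large as $N$ here. It does not preserve the cost or the cardinality constraints exactly. Bansal (2019) combined iterated rounding with concentration for each fixed linear function, losing a constant factor in the exponent. Applying that concentration to all bins requires a union bound.

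The closest result is the cycle cancellation theorem of Chekuri et al. (2025). Applied to the negative of an exponential moment, it gives our Theorem 1 with $\gamma=1$ and one exceptional item per bin, provided there are no costs and no cardinality constraints. Moving along a single cycle cannot in general preserve these as well, and both are part of (1).

Our algorithm uses the small steps of Lovett and Meka (2015). It also uses exponential weights with an eigenvalue count, as in Levy et al. (2017), and a variance correction related to that of Bansal (2019).

### 1.3. Distributionally Robust Optimization

Jiang and Guan (2016) showed that a $\phi$-divergence chance constraint is a nominal one with a perturbed risk level. Heinlein et al. (2024) studied such risk levels for further discrepancy-based sets. Our Lemma 2 is in the same spirit, but it chooses the reference distribution and applies to every ambiguity set on $\Omega$. Chen et al. (2018) and Xie (2021) reformulated Wasserstein chance constraints. We consider the ball of Wang et al. (2021), which is supported on the sample.

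### 1.4. Contributions of This Paper

This paper makes the following contributions.

- It gives a deterministic rounding that bounds an exponential moment of the load in all bins at once, while preserving cost and cardinalities. It loses a factor $1+1/\kappa$ in the Chernoff exponent and $6\kappa+6$ items per bin, for any integer $\kappa\ge1$ (Theorem 1).
- For (CAP), it bounds the added capacity independently of $n$, $m$ and $N$. The bound has the optimal leading constant as the risk allowance tends to zero, uniformly over integer capacities and $\varepsilon\le1/2$ (Theorem 2).
- For any ambiguity set, it bounds the added capacity from both sides by one packing number $\pi$. The bounds agree asymptotically for integer capacities $\pi^{o(1)}$, up to a factor $1+o(1)$ in the risk (Theorems 3 and 4, Corollary 3).
- At unit capacity, it finds the order of the loss for the Wasserstein ball with doubled risk, and the asymptotic loss for a joint chance constraint under a known distribution (Theorems 5 and 6).

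### 1.5. Organization

Section 2 defines the relaxation and its gap. Section 3 presents the rounding scheme. Section 4 applies it to (CAP) and (DR-CAP) and gives the lower bounds. Section 5 treats joint chance constraints, and Section 6 concludes. Appendix A contains the longer proofs.

## 2. Model Relaxation

### 2.1. Bilinear Relaxation

Let $t_j^\omega\le t_j$ be the largest weight in scenario $\omega$ of a set of at most $\rho_j$ items that fits in bin $j$. Wang et al. (2021) denote it by $m_j^\omega(\omega)$. Their bilinear formulation has the continuous relaxation

$$
\begin{aligned}
\text{(BR)}\qquad \text{minimize}\quad & c\cdot x\\
\text{subject to}\quad & x\in\mathcal X,\quad z\in[0,1]^{\mathcal J\times\Omega},\\
&(\xi^\omega\cdot x_j)\,z_{j\omega}\le t_j^\omega z_{j\omega} &&\forall j,\omega,\\
&\inf_{p\in\mathscr P}\sum_\omega p_\omega z_{j\omega}\ge1-\varepsilon &&\forall j.
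\end{aligned}
$$

We call $x\in\mathcal X$ *fractionally feasible* if $v(V(x_j,t_j))\le\varepsilon$ for all $j$.

**Proposition 1.** *If $(x,z)$ is feasible for (BR), then $x$ is fractionally feasible.*

*Proof.* On $V(x_j,t_j)$ we have $z_{j\omega}=0$. Hence $p(V(x_j,t_j))\le1-\sum_\omega p_\omega z_{j\omega}\le\varepsilon$ for every $p\in\mathscr P$. □

Our upper bounds hold for every fractionally feasible point. Our lower bounds use points feasible for (BR).

### 2.2. Capacity Excess

**Definition 1.** Fix a class of instances with common capacity $t$. The *capacity excess* $\Gamma(t,\varepsilon,\varepsilon')$ is the infimum of the $s\ge0$ with the following property. For each instance and each feasible $(x,z)$ of (BR) at risk level $\varepsilon$, some assignment $y$ satisfies $c\cdot y\le c\cdot x$ and $v(V(y_j,t+s))\le\varepsilon'$ for all $j$.

The bounds are expressed through the Chernoff exponent and its inverse:

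$$H_t(s):=(t+s)\ln(1+s/t)-s,\qquad \sigma(t,\ell):=H_t^{-1}(\ell)\qquad(s,\ell\ge0).$$

The function $H_t$ is convex and increasing, with $s^2/(2t+2s/3)\le H_t(s)\le s^2/(2t)$. Consequently,

$$\sqrt{2t\ell}\le\sigma(t,\ell)\le\sqrt{2t\ell}+\ell,\qquad \sigma(t,a\ell)\le a\,\sigma(t,\ell)\ \text{ for }a\ge1. \tag{2}$$

Also $\sigma(1,\ell)\sim\ell/\ln\ell$ as $\ell\to\infty$. For an integer $\kappa\ge1$ and $L\ge1$, let

$$E_\kappa(t,L):=(1+1/\kappa)\,\sigma(t,\ln2L)+6\kappa+6.$$

Writing $\sigma=\sigma(t,\ln2L)$ and taking $\kappa=\lceil\sqrt{\sigma/6}\,\rceil$ gives

$$\min_\kappa E_\kappa(t,L)\le\sigma+5\sqrt\sigma+12. \tag{3}$$

The ratio $E_\kappa(t,L)/t$ decreases in $t$, so unit capacity is the worst case of our upper bounds in relative terms.

## 3. Rounding Scheme

Fix an integer $\kappa\ge1$ and let $\gamma:=1+1/\kappa$. For each bin, fix a distribution $q_j$ on $\Omega$ and a number $\lambda_j>0$. Define

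$$\Phi_j(x_j):=\sum_\omega q_{j\omega}\prod_i\Big(1+x_{ij}\big(e^{\gamma\lambda_j\xi_i^\omega}-1\big)\Big)^{1/\gamma}.$$

At a binary point, $\Phi_j$ is an exponential moment of the load. If $\gamma$ were $1$, it would be the expected value of that moment under independent rounding. Taking $\gamma>1$ adds concavity, which leaves room to preserve the cost and the cardinalities.

### 3.1. Search Direction

Let $\operatorname{Diag}(G)$ denote the diagonal part of a matrix $G$. A proof of the following lemma is given in Appendix A.1.

**Lemma 1.** *Let $x\in[0,1]^{\mathcal I\times\mathcal J}$ have integer row and column sums. Let $\mathcal K$ be a nonempty set of bins, each with more than $6\kappa+6$ fractional entries. For $j\in\mathcal K$, let $a_j$ be a vector and $G_j$ a positive semidefinite matrix with nonnegative entries. Then there is a nonzero $\Delta$, supported on the fractional entries of $x$ and with zero row and column sums, such that*

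$$c\cdot\Delta=0,\qquad a_j\cdot\Delta_j=0\ \ \forall j\in\mathcal K,\qquad \sum_{j\in\mathcal K}\Delta_j^\top\big(G_j-\gamma\operatorname{Diag}(G_j)\big)\Delta_j\le0. \tag{4}$$

The curvature condition in (4) is summed over bins. This is what allows $\gamma$ to be arbitrarily close to one. The algorithm converts it into a guarantee for each bin by giving more weight to bins whose potential has grown.

### 3.2. Rounding Algorithm

Let $x^0\in\mathcal X$ be the point to be rounded. A bin is *active* while it has more than $6\kappa+6$ fractional entries. For an active bin, let $g_j:=\ln\big(\Phi_j(x_j)/\Phi_j(x_j^0)\big)$. At the first iterate at which bin $j$ is inactive, we freeze $g_j$ at its current value and record $S_j:=\{i\mid x_{ij}=1\}$. Let

$$\beta:=\frac{1+\ln m}{\ln2},\qquad U:=\max_je^{2\lambda_j},\qquad u_{ij}^\omega:=\frac{e^{\gamma\lambda_j\xi_i^\omega}-1}{\gamma\big(1+x_{ij}(e^{\gamma\lambda_j\xi_i^\omega}-1)\big)}.$$

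Let $\tilde q_{j\omega}$ be the term of scenario $\omega$ in $\Phi_j(x_j)$, divided by $\Phi_j(x_j)$.

**Algorithm 1: Rounding with Cost and Cardinality Constraints**

1. Set $x=x^0$. Add dummy items of zero weight and cost to raise each column sum to its ceiling. Let $d$ be the number of entries of $x$, and set $\tau_0=d^{-2}(8\beta U)^{-3}$.
2. While the set $\mathcal K$ of active bins is nonempty:
   - Obtain $\Delta$ from Lemma 1 with $a_j=\sum_\omega\tilde q_{j\omega}u_j^\omega$ and $G_j=e^{\beta g_j}\sum_\omega\tilde q_{j\omega}u_j^\omega(u_j^\omega)^\top$.
   - Scale $\Delta$ so that $\|\Delta\|_1=1$ and $x\cdot\Delta\ge0$.
   - Replace $x$ by $x+\tau\Delta$, for the largest $\tau\le\tau_0$ that keeps all entries in $[0,1]$.
3. Find a cheapest binary matrix that has the row sums, column sums and integer entries of $x$. Delete the dummy items and return the result $y$.

Running times count arithmetic operations, exponentials and logarithms on real numbers. A proof of the next theorem is given in Appendix A.2.

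**Theorem 1.** *Algorithm 1 returns an assignment $y$ with $c\cdot y\le c\cdot x^0$. Each bin $j$ contains the nondummy items of $S_j$ and at most $6\kappa+6$ others, and*

$$\sum_\omega q_{j\omega}\exp\Big(\lambda_j\sum_{i\in S_j}\xi_i^\omega\Big)\le2\,\Phi_j(x_j^0)\qquad\forall j\in\mathcal J.$$

*The running time is polynomial in $n$, $m$, $N$ and $U$.*

**Corollary 1.** *Let $L\ge1$, and suppose that $q_j(V(x_j^0,t_j))=0$ for all $j$. In time polynomial in $n$, $m$, $N$ and $\ln L$, one can find an assignment $y$ with $c\cdot y\le c\cdot x^0$ and*

$$q_j\big(V(y_j,\ t_j+E_\kappa(t_j,L))\big)\le1/L\qquad\forall j\in\mathcal J.$$

*Proof.* Let $\ell=\ln2L$ and $s=\sigma(t_j,\gamma\ell)$, and choose $\lambda_j$ so that $e^{\gamma\lambda_j}=1+s/t_j$. By convexity, $e^{\gamma\lambda_j\xi}-1\le\xi s/t_j$ for $\xi\in[0,1]$. Using $1+a\le e^a$ and the assumption on $q_j$, we obtain $\Phi_j(x_j^0)\le e^{s/\gamma}$. By Theorem 1 and Markov's inequality, the weight of $S_j$ exceeds $t_j+s$ with $q_j$-probability at most

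$$2e^{s/\gamma-\lambda_j(t_j+s)}=2e^{-H_{t_j}(s)/\gamma}=1/L.$$

The other items weigh at most $6\kappa+6$ in total, and $s\le\gamma\sigma(t_j,\ell)$ by (2). Finally, (2) and $t_j\ge1$ bound $U$ by a polynomial in $\ell$. □

**Corollary 2.** *For any $\mathscr P$, a fractionally feasible point can be rounded in polynomial time, at no extra cost, to an assignment that is feasible for capacities $t_j+E_\kappa(t_j,N+1)$ at the original risk level.*

*Proof.* Apply Corollary 1 with $q_j$ uniform on $\Omega\setminus V(x_j^0,t_j)$ and $L=N+1$. Each of these scenarios has $q_j$-probability above $1/L$, so none is violated. □

**Remark 1.** The proofs in this section allow the weights to depend on the bin. When all scenarios must hold, fractional feasibility is a linear system. Corollary 2 then gives a polynomial algorithm for the $N$-dimensional generalized assignment problem with cardinality constraints. Its cost is at most the optimum, and it multiplies the capacities by at most $(1+o(1))\ln N/\ln\ln N$.

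## 4. Capacity Excess for (CAP) and (DR-CAP)

The lower bounds in this section use one family of instances. For integers $m\ge t$, a *uniform instance* has $m$ bins, $m^2$ items, zero costs, $\rho_j=m$ and $t_j=t$. On a set $B$ of scenarios with $v(B)\le\varepsilon$, all weights equal one. Every other weight vector is either zero or the indicator of a set of $tm$ items.

In such an instance, take $x_{ij}=1/m$, with $z_{j\omega}=0$ on $B$ and $z_{j\omega}=1$ elsewhere. This point is feasible for (BR), because $\xi^\omega\cdot x_j=t_j^\omega$ outside $B$. Every assignment puts exactly $m$ items in each bin.

### 4.1. Known Distribution

A proof of the following theorem is given in Appendix A.3.

**Theorem 2.** *Consider (CAP), and let $0<\delta<1-\varepsilon$.*

*(i) A fractionally feasible point can be rounded in polynomial time, at no extra cost, to an assignment that is feasible for capacities $t_j+E_\kappa(t_j,1/\delta)$ at risk level $\varepsilon+\delta$.*

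*(ii) For the class of all (CAP) instances with capacity $t$,*

$$\Gamma(t,\varepsilon,\varepsilon+\delta)=(1+o(1))\,\sigma\big(t,\ln(1/\delta)\big)\qquad\text{as }\delta\to0,$$

*uniformly over integers $t\ge1$ and $\varepsilon\in[0,1/2]$.*

Thus the excess is asymptotic to $\sqrt{2t\ln(1/\delta)}$ when $t$ is much larger than $\ln(1/\delta)$, and to $\ln(1/\delta)/\ln\ln(1/\delta)$ when $t=1$.

**Remark 2.** Problem (BR) is nonconvex, and we do not claim to solve it efficiently. The rounding can also start from the big-M linear relaxation of (CAP). Suppose that this relaxation implies $\xi^\omega\cdot x_j\le t_j+(M_j-t_j)(1-z_{j\omega})$, where $M_j\ge t_j$, and let $\alpha\ge1$ satisfy $\alpha\varepsilon<1$. By Markov's inequality, its solution is fractionally feasible for capacities $t_j+(M_j-t_j)/\alpha$ at risk level $\alpha\varepsilon$. Theorem 2(i) applies with these parameters and returns, in polynomial time, an assignment whose cost is at most the optimum of (CAP).

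### 4.2. General Ambiguity Sets

We now fix $\mathscr P$ and let the items, bins and weights vary.

**Definition 2.** For $0\le\varepsilon\le\varepsilon'<1$, the *packing number* $\pi=\pi(\varepsilon,\varepsilon')$ is the largest $r$ for which there are pairwise disjoint sets $B,A_1,\dots,A_r\subseteq\Omega$ with

$$v(B)\le\varepsilon,\qquad v(B\cup A_a)>\varepsilon'\quad(a=1,\dots,r).$$

Here $B$ represents the scenarios that a bin has already given up, and each $A_a$ is a separate way of exceeding the target risk. We have $1\le\pi\le N$. The next lemma replaces $\mathscr P$ by one distribution, which need not belong to $\mathscr P$. A proof is given in Appendix A.4.

**Lemma 2.** *Let $0<\theta\le1$ and $v(B)\le\varepsilon$. There is a distribution $q$ on $\Omega\setminus B$ such that every $A\subseteq\Omega\setminus B$ with $q(A)\le\theta/(8\pi)$ satisfies $v(B\cup A)\le(1+\theta)\varepsilon'$.*

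**Theorem 3.** *Let $0<\theta\le1$. For every fractionally feasible $x$, there is an assignment of no greater cost that is feasible for capacities $t_j+E_\kappa(t_j,8\pi/\theta)$ at risk level $(1+\theta)\varepsilon'$.*

*Proof.* Take $q_j$ from Lemma 2 with $B=V(x_j,t_j)$, and apply Corollary 1 with $L=8\pi/\theta$. □

This is an existence statement, since we do not show that $q_j$ can be computed efficiently for every $\mathscr P$. The converse also holds for every ambiguity set. It is proved, together with Corollary 3, in Appendix A.5.

**Theorem 4.** *Let $K>t\ge1$ be integers with $256K^5e^{H_t(K-t)}\le\pi$. Then $\Gamma(t,\varepsilon,\varepsilon')\ge K-t$. This bound is witnessed by an instance with zero costs, identical bins and weights in $\{0,1\}$.*

**Corollary 3.** *Consider any sequence of ambiguity sets and risk levels with $\pi\to\infty$. Suppose that $t$ is an integer, $0<\theta\le1$, and $\ln(t/\theta)=o(\ln\pi)$. Then*

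$$\Gamma(t,\varepsilon,\varepsilon')\ge(1-o(1))\,\sigma(t,\ln\pi),\qquad \Gamma\big(t,\varepsilon,(1+\theta)\varepsilon'\big)\le(1+o(1))\,\sigma(t,\ln\pi).$$

*For $t=1$, both right-hand sides are $(1+o(1))\ln\pi/\ln\ln\pi$.*

**Example 1.** Let $\mathscr P$ contain only the uniform distribution, and let $\varepsilon'=\varepsilon$ be fixed. Then $\pi=N-\lfloor\varepsilon N\rfloor$. Corollaries 2 and 3 give $\Gamma(1,\varepsilon,\varepsilon)\sim\ln N/\ln\ln N$. So the risk allowance in Theorem 2 cannot be dropped, and the constant in Remark 1 is optimal relative to the linear relaxation.

**Example 2.** Let $\mathscr P$ be the total variation ball of radius $\eta$ around $\hat p$, so that $v(A)=\min\{1,\hat p(A)+\eta\}$ for nonempty $A$. If $\max\{\varepsilon,\eta\}<\varepsilon'$, then $\pi<1/(\varepsilon'-\max\{\varepsilon,\eta\})$, whatever the sample size. If $\eta>\varepsilon'$, then $\pi=N$.

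### 4.3. Wasserstein Ambiguity Set

Let $\hat p$ be uniform on $\Omega$. The set $\mathscr P_W$ contains the distributions on $\Omega$ that can be reached from $\hat p$ at transportation cost at most $\eta\ge0$, where moving unit mass from $k$ to $\omega$ costs $\|\xi^\omega-\xi^k\|_1$. This set depends on the weights, so Theorem 4 does not apply directly.

Let $\Lambda(u):=1+\sigma(1,\ln u)$, which is asymptotic to $\ln u/\ln\ln u$. A proof of the next theorem is given in Appendix A.6.

**Theorem 5.** *Let $1/N\le\varepsilon\le1/4$. For the class of unit-capacity instances with $N$ scenarios and ambiguity set $\mathscr P_W$ of radius $\eta$,*

$$1+\Gamma(1,\varepsilon,2\varepsilon)=\Theta\Big(\Lambda(1/\varepsilon)+\min\{\eta/\varepsilon,\ \Lambda(N)\}\Big),$$

*with absolute constants. The upper bound is achieved by a polynomial-time rounding.*

For small radii the loss has the same order as for (CAP). It then grows linearly in $\eta$, until it reaches the order of the loss for protecting every scenario.

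## 5. Generalization to Joint Chance-Constrained Problems

The joint model requires $v\big(\bigcup_jV(y_j,t_j)\big)\le\varepsilon$. Its bilinear relaxation uses a single vector $z$ for all bins. The proof of Proposition 1 shows that a feasible $x$ of this relaxation satisfies the joint constraint. We define $\Gamma$ as before, using the joint constraint. A proof of the following theorem is given in Appendix A.7.

**Theorem 6.** *(i) Theorems 2(i) and 3 hold for the joint model when the second argument of $E_\kappa$ is multiplied by $m$.*

*(ii) Fix $0\le\varepsilon<\varepsilon'<1$. For joint instances with a known distribution, $m$ bins and unit capacity, $\Gamma(1,\varepsilon,\varepsilon')\sim\ln m/\ln\ln m$ as $m\to\infty$.*

## 6. Concluding Remarks

The bilinear relaxation of (CAP) can be rounded at no extra cost, with a capacity loss that depends only on the capacity and the risk allowance. Under distributional robustness, the loss is governed by the number of disjoint events that the ambiguity set can make likely. The number of bins matters for joint chance constraints but not for individual ones.

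The additive terms in our bounds have not been optimized. For bins holding three to five items, as in the operating room instances of Wang et al. (2021), they exceed the trivial bound given by $\rho_j$. We do not know whether Theorem 1 holds with $\gamma=1$ and a constant number of exceptional items when costs and cardinalities are both preserved.

## Appendix A: Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 1

Consider the bipartite graph on items and bins whose edges are the fractional entries of $x$. At every node, these entries have an integer sum. Delete the bins in $\mathcal K$, and let $C$ be a connected component of the remaining graph. Let $d_C$ be the number of edges joining $C$ to $\mathcal K$. Each such edge starts at an item.

The sum of $x$ over these $d_C$ edges equals the sum of the fractional entries at the items of $C$, minus the corresponding sum at the bins of $C$. It is therefore an integer, so $d_C\ne1$. Hence these edges contain $\lfloor d_C/2\rfloor\ge d_C/3$ disjoint pairs. Over all components we obtain $r>(2\kappa+2)|\mathcal K|$ disjoint pairs.

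For pair $l$, with edges $(i,j)$ and $(i',j')$, choose a path from $i$ to $i'$ in their component. Its length is even, possibly zero. Put the values $+1$ and $-1$ alternately on $(i,j)$, the path, and $(i',j')$, and call the resulting matrix $b^l$. Its row sums vanish, as do its column sums outside $\mathcal K$. In the columns of $\mathcal K$, its only nonzero entries are $b^l_{ij}=1$ and $b^l_{i'j'}=-1$. Since the pairs are disjoint, $b^1,\dots,b^r$ are linearly independent.

For $\Delta=\sum_l\alpha_lb^l$, write

$$\sum_{j\in\mathcal K}\Delta_j^\top G_j\Delta_j=\alpha^\top G\alpha,\qquad\sum_{j\in\mathcal K}\Delta_j^\top\operatorname{Diag}(G_j)\Delta_j=\alpha^\top D\alpha.$$

The matrix $G$ is positive semidefinite. By disjointness, $D$ is diagonal, with $D_{ll}=(G_j)_{ii}+(G_{j'})_{i'i'}$. If $j\ne j'$, then $G_{ll}=D_{ll}$. If $j=j'$, then $G_{ll}=D_{ll}-2(G_j)_{ii'}\le D_{ll}$, because $G_j$ has nonnegative entries.

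When $D_{ll}=0$, row and column $l$ of $G$ vanish. On the remaining coordinates, $D^{-1/2}GD^{-1/2}$ is positive semidefinite with trace at most $r$. At most $r/\gamma$ of its eigenvalues exceed $\gamma$. Thus $\alpha^\top(G-\gamma D)\alpha\le0$ on a subspace of dimension at least

$$r-r/\gamma=r/(\kappa+1)>2|\mathcal K|.$$

It remains to impose $|\mathcal K|$ column equations, $|\mathcal K|$ equations $a_j\cdot\Delta_j=0$, and the cost equation. The column sums over $\mathcal K$ add up to zero for every $\alpha$, so one equation is redundant. At most $2|\mathcal K|$ independent equations remain, and the subspace contains a nonzero solution.

Such a solution can be found by symmetric Gaussian elimination on the restriction of $G-\gamma D$ to the solution space of the equations. □

### A.2. Proof of Theorem 1

*Feasibility.* The deficits $\lceil\sum_ix^0_{ij}\rceil-\sum_ix^0_{ij}$ sum to an integer smaller than $m$. Add that many dummy items, and split each among the bins in proportion to the deficits. Every column sum is then an integer at most $\rho_j$, and each $\Phi_j$ is unchanged.

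Step 2 preserves the row sums, column sums and cost, and it never changes an integer entry. Step 3 is a transportation problem with integer data for which $x$ is feasible. It therefore has a binary solution of no greater cost. Apart from $S_j$, bin $j$ can receive only items whose entries were fractional when the bin became inactive. There are at most $6\kappa+6$ of these.

*Derivative bounds.* Let $f=\ln\sum_ae^{f_a}$, where the $f_a$ are functions of one variable. With expectations taken under the weights $e^{f_a-f}$,

$$f'=\mathbb Ef_a',\qquad f''=\mathbb Ef_a''+\operatorname{Var}f_a',\qquad f'''=\mathbb Ef_a'''+3\operatorname{Cov}(f_a',f_a'')+\mathbb E(f_a'-\mathbb Ef_a')^3. \tag{5}$$

If $|f_a^{(k)}|\le M^k$ for all $a$ and $k=1,2,3$, these three quantities are bounded in absolute value by $M$, $2M^2$ and $6M^3$. In particular, $|f^{(k)}|\le(2M)^k$.

Consider one step $x+\tau\Delta$ and an active bin $j$. For $\omega$ in the support of $q_j$, let $\phi_\omega(\tau)$ be the logarithm of the term of scenario $\omega$ in $\Phi_j$. Since $\partial u_{ij}^\omega/\partial x_{ij}=-\gamma(u_{ij}^\omega)^2$,

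$$\phi_\omega'=\sum_iu_{ij}^\omega\Delta_{ij},\qquad\phi_\omega''=-\gamma\sum_i(u_{ij}^\omega\Delta_{ij})^2,\qquad\phi_\omega'''=2\gamma^2\sum_i(u_{ij}^\omega\Delta_{ij})^3.$$

Throughout the step we have $0\le u_{ij}^\omega\le U$. Together with $\gamma\le2$ and $\|\Delta\|_1=1$, this gives $|\phi_\omega^{(k)}|\le(2U)^k$. Hence $|g_j^{(k)}|\le(4U)^k$. Define

$$\Psi:=\ln\sum_{j\in\mathcal J}e^{\beta g_j},$$

where the terms of inactive bins are constant. Since $\beta\ge1$, a second application of (5) gives $|\Psi'''|\le(8\beta U)^3$.

*Change in one step.* At $\tau=0$, every active bin has $g_j'=a_j\cdot\Delta_j=0$. By (5),

$$e^{\beta g_j}g_j''=\Delta_j^\top\big(G_j-\gamma\operatorname{Diag}(G_j)\big)\Delta_j.$$

Therefore $\Psi'(0)=0$, and (4) gives $\Psi''(0)=\beta e^{-\Psi}\sum_{j\in\mathcal K}e^{\beta g_j}g_j''\le0$. By Taylor's theorem, the step increases $\Psi$ by at most $(8\beta U\tau_0)^3/6$.

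*Number of steps.* No step decreases $\|x\|_2^2$, which lies in $[0,d]$. A step of length $\tau_0$ increases it by at least $\tau_0^2\|\Delta\|_2^2\ge\tau_0^2/d$. A shorter step makes a new entry integer. There are thus at most $d^2/\tau_0^2+d\le2d^2/\tau_0^2$ steps, which proves the running time bound.

*Conclusion.* Initially $\Psi=\ln m$, and its total increase is at most $d^2\tau_0(8\beta U)^3/3=1/3$. Hence $g_j\le(1+\ln m)/\beta=\ln2$ at all times. When bin $j$ becomes inactive, every factor in the products defining $\Phi_j$ is at least one, and the factor of an item $i\in S_j$ equals $e^{\lambda_j\xi_i^\omega}$. The exponential moment of $S_j$ is therefore at most $\Phi_j(x_j)\le2\Phi_j(x_j^0)$. □

### A.3. Proof of Theorem 2

For (i), let $q_j$ be $p$ conditioned on the complement of $V(x_j,t_j)$, and apply Corollary 1 with $L=1/\delta$. The new violations have $p$-probability at most $\delta$.

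For (ii), let $\ell=\ln(1/\delta)$. The upper bound follows from (i), (2) and (3), because $\sigma(t,\ell)\ge\sqrt{2\ell}\to\infty$ uniformly in $t$.

For the lower bound, let $Z$ be Poisson with mean $t$. We first show that an integer $K>t$ with $\Pr[Z\ge K]>2\delta$ satisfies $\Gamma\ge K-t$. Take a uniform instance with one all-ones scenario of probability $\varepsilon$, and spread the remaining probability equally over all sets of $tm$ items. The intersection of a fixed set of $m$ items with a random set of $tm$ items has a hypergeometric size, which converges in law to $Z$ as $m\to\infty$. For large $m$, every bin of every assignment therefore has load at least $K$ with probability greater than $\varepsilon+2\delta(1-\varepsilon)\ge\varepsilon+\delta$.

It remains to choose $K$. The inequality $k!\le e\sqrt k\,(k/e)^k$ gives

$$\Pr[Z=k]\ge\frac{e^{-H_t(k-t)}}{e\sqrt k}\qquad(k\ge t). \tag{6}$$

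Set $\ell'=\ell-\ln\ell$, $s=\sigma(t,\ell')$, $K'=\lfloor t+s\rfloor$ and $K=K'-\lceil\sqrt t\,\rceil+1$. By (2),

$$K-t\ge s-\sqrt t-1\ge\big(\ell'/\ell-\sqrt{2/\ell}\big)\,\sigma(t,\ell)=(1-o(1))\,\sigma(t,\ell).$$

In particular, $K>t$ for large $\ell$. The Poisson probabilities decrease beyond $t$, so (6) gives

$$\Pr[Z\ge K]\ge\sqrt t\,\Pr[Z=K']\ge\frac{e^{-\ell'}}{e\sqrt{1+s/t}}=\frac{\delta\,\ell}{e\sqrt{1+s/t}}.$$

By (2), $s/t\le\sqrt{2\ell}+\ell$. The last expression therefore exceeds $2\delta$ for large $\ell$, uniformly in $t$. □

### A.4. Proof of Lemma 2

The set $\Omega\setminus B$ is nonempty because $\varepsilon<1$. Let $\mathcal A$ be the family of its subsets $A$ with $v(B\cup A)>(1+\theta)\varepsilon'$. If $\mathcal A$ is empty, any $q$ will do. Otherwise, the minimax theorem gives

$$\alpha:=\max_q\min_{A\in\mathcal A}q(A)=\min_\nu\max_{\omega\in\Omega\setminus B}\nu\{A\mid\omega\in A\},$$

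where $q$ and $\nu$ range over distributions on $\Omega\setminus B$ and $\mathcal A$, respectively. It suffices to show that $\alpha>\theta/(8\pi)$. Suppose not.

For each $A\in\mathcal A$, fix $p^A\in\mathscr P$ with $p^A(B\cup A)>(1+\theta)\varepsilon'$. Draw $A_1,\dots,A_{2\pi+1}$ independently from an optimal $\nu$, and let $A_a':=A_a\setminus\bigcup_{b\ne a}A_b$. These sets are pairwise disjoint and avoid $B$.

Given $A_a$, each of its scenarios is removed with probability at most $2\pi\alpha\le\theta/4$. By Markov's inequality, with probability at least $1/2$ the removed $p^{A_a}$-mass is at most $(\theta/2)\,p^{A_a}(B\cup A_a)$. In that event,

$$v(B\cup A_a')>(1-\theta/2)(1+\theta)\,\varepsilon'\ge\varepsilon'.$$

The expected number of indices $a$ with this property is at least $\pi+1/2$. Some outcome therefore has at least $\pi+1$ of them, contrary to Definition 2. □

### A.5. Proofs of Theorem 4 and Corollary 3

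Let $m=8K^2$. Fix a set $S$ of $m$ items out of $m^2$, and let $T$ be a uniformly random set of $tm$ items. With $(a)_k$ denoting a falling factorial,

$$P:=\Pr[|S\cap T|=K]=\binom{tm}{K}\cdot\frac{(m)_K}{(m^2)_K}\cdot\frac{(m^2-m)_{tm-K}}{(m^2-K)_{tm-K}}.$$

We have $(a)_K\ge a^K(1-K^2/(2a))$ for $a\ge m$. The first two factors are thus at least $\frac{15}{16}(tm)^K/K!$ and $\frac{15}{16}m^{-K}$. The third is at least

$$\Big(1-\frac1{m-t}\Big)^{tm}\ge\exp\Big(-t-\frac{t(t+1)}{m-t-1}\Big)\ge e^{-t-1/7},$$

where we used $t+1\le K$. Combining these bounds with (6),

$$P\ge\frac34\,\frac{e^{-t}t^K}{K!}\ge\frac{e^{-H_t(K-t)}}{4\sqrt K}.$$

Draw $r=\lceil m^2/P\rceil$ independent copies $T_1,\dots,T_r$ of $T$. The probability that some $S$ meets every $T_a$ in fewer than $K$ items is at most $2^{m^2}(1-P)^r\le(2/e)^{m^2}<1$. Fix an outcome for which no such $S$ exists. Since $K\ge2$,

$$r\le256K^{9/2}e^{H_t(K-t)}+1\le256K^5e^{H_t(K-t)}\le\pi.$$

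Choose $B,A_1,\dots,A_r$ as in Definition 2. Form the uniform instance whose weight vector is all ones on $B$, the indicator of $T_a$ on $A_a$, and zero elsewhere. In any assignment, the $m$ items of bin 1 meet some $T_a$ in at least $K$ items. The load of this bin is then at least $K$ throughout $B\cup A_a$, and $v(B\cup A_a)>\varepsilon'$. This proves Theorem 4.

For Corollary 3, let $\ell=\ln\pi$. The upper bound follows from Theorem 3, (2) and (3), since $\ln(16\pi/\theta)=(1+o(1))\ell$.

For the lower bound, let $K_0=t+\sigma(t,\ell)$ and $\ell'=\ell-\ln(256K_0^5)$. By (2) and $\ln t=o(\ell)$, we have $\ell'=(1-o(1))\ell$. The integer $K=\lfloor t+\sigma(t,\ell')\rfloor\le K_0$ eventually satisfies the hypotheses of Theorem 4. Finally, (2) gives $K-t\ge(\ell'/\ell)\,\sigma(t,\ell)-1$. □

### A.6. Proof of Theorem 5

*Upper bound.* Corollary 2 gives $\Gamma=O(\Lambda(N))$.

For a second bound, note that $\hat p\in\mathscr P_W$. Theorem 2(i) with $\delta=\varepsilon/2$ therefore gives an assignment $y$ of no greater cost with $\hat p(V(y_j,1+s))\le3\varepsilon/2$, where $s=O(\Lambda(1/\varepsilon))$. The load $\xi\cdot y_j$ is 1-Lipschitz in $\xi$ for the $\ell_1$-norm. Mass moved from outside $V(y_j,1+s)$ into $V(y_j,1+s+2\eta/\varepsilon)$ must travel farther than $2\eta/\varepsilon$, so there is at most $\varepsilon/2$ of it. Hence $\Gamma\le s+2\eta/\varepsilon$. The smaller of the two bounds has the claimed order.

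*Lower bound.* Let $K\ge1$ be an integer with $(eK)^K\le N$, and let $R=\binom{K^2}{K}\le(eK)^K$. Take a uniform instance with $m=K$, $t=1$ and $B=\emptyset$. Its $N$ scenarios are indicators of sets of $K$ items, and each such set is listed at least $\lfloor N/R\rfloor\ge N/(2R)$ times.

In any assignment, the contents of bin 1 form one of these sets, in which the bin has load $K$. This set has $\hat p$-probability at least $1/(2R)$. All distances between scenarios are at most $2K$, so some member of $\mathscr P_W$ gives it probability at least $\min\{1,\eta/(2K)\}$. It follows that $1+\Gamma\ge K$ whenever, in addition to $(eK)^K\le N$,

$$(eK)^K\le\frac1{5\varepsilon}\qquad\text{or}\qquad K\le\frac{\eta}{5\varepsilon}.$$

The largest $K$ with $(eK)^K\le u$ is asymptotic to $\Lambda(u)$. Since $1/\varepsilon\le N$ and $1+\Gamma\ge1$, the two alternatives give lower bounds of order $\Lambda(1/\varepsilon)$ and $\min\{\eta/\varepsilon,\Lambda(N)\}$, respectively. □

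### A.7. Proof of Theorem 6

For (i), let $B=\bigcup_jV(x_j,t_j)$. Use the same distribution $q$ for all bins, namely $p$ conditioned on $\Omega\setminus B$ for Theorem 2(i), or the distribution of Lemma 2 for Theorem 3. Apply Corollary 1 with $mL$ in place of $L$. The union of the new violation sets has $q$-probability at most $1/L$, and the earlier arguments apply to this union.

The upper bound in (ii) follows from (i) and (3). For the lower bound, take $mb$ items, zero costs and $\rho_j=b$. Let the weight vector be the indicator of a uniformly random set of $m$ items. The point $x_{ij}=1/m$, $z=\mathbf 1$ is feasible for the relaxation.

Every assignment places $b$ items in each bin. As $b\to\infty$, its load vector converges in law to the occupancy vector of $m$ balls thrown independently and uniformly into $m$ bins. The largest occupancy is at least $(1-o(1))\ln m/\ln\ln m$ with probability tending to one as $m\to\infty$ (Raab and Steger 1998). Choosing $b$ large enough for each $m$ completes the proof. □
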